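\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Dgm}{\operatorname{Dgm}}

\title{Directional Persistence Diagrams Do Not Determine Continuous Functions of Two Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We construct two distinct H\"older continuous functions on a square whose graphs have exactly the same persistence diagrams in every direction and in every homological degree. Consequently, the persistent homology transform is not injective on topological discs, spheres or balls in~$\R^3$.

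The construction is optimal in the number of variables and in the Sobolev scale $W^{s,1}$. The transform is injective on graphs of continuous functions on $[0,1]^n$ if and only if $n=1$. For $0<s\le1$, it is injective on graphs of continuous functions of class $W^{s,1}$ on a square if and only if $s=1$.
\end{abstract}

\noindent\emph{Keywords:} Persistent homology transform, inverse problem, non-uniqueness

\noindent\emph{MSC classes:} 55N31, 62R40, 26B35

\section*{Introduction}

Let $M\subset\R^d$ be homeomorphic to a finite simplicial complex. Each unit vector $v$ gives a height function $x\mapsto x\cdot v$ on $M$, whose sublevel sets have a persistence diagram in each homological degree. The family of all these diagrams is the \emph{persistent homology transform} (PHT) of~$M$. Its definition and its stability need no regularity of the embedding~\cite{CSGO}. Its use as a shape descriptor rests on the expectation that $M$ can be recovered from it.

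Turner, Mukherjee and Boyer \cite{TMB} proved this for geometric simplicial complexes in $\R^2$ and $\R^3$. Using Schapira's inversion formula \cite{Schapira}, injectivity was obtained in \cite{CMT,GLM} for compact sets definable in an o-minimal structure. Commaret \cite{Commaret} treated complementary regular sets, which need not be definable, by means of Fu's uniqueness theorem for normal cycles~\cite{Fu}. Failures of injectivity have been studied for related transforms, such as the verbose PHT of graphs with collinear vertices \cite{GKOS} and the Reeb transform, which is nevertheless injective on closed definable surfaces in $\R^3$~\cite{Reeb}. We know of no published example of two embedded surfaces with the same PHT.

Our starting point is the work of Ferr\`a, Casacuberta and Pujol \cite{FCP} on graphs of functions of one variable. They locate the extrema of generic piecewise linear functions from three directions, and approximate the nondegenerate extrema of smooth functions using the tangent line method of Horwitz~\cite{Horwitz}. They conclude that sufficiently many directional diagrams are as informative as the function itself. We ask whether this principle holds for every continuous signal, and for every continuous image.

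For signals it does, and for images it does not. We construct distinct H\"older continuous functions on a square whose graphs have the same PHT (Theorem~\ref{main}). The H\"older exponent is small, and the functions can be chosen in the Sobolev space $W^{s,1}$ for any prescribed $s<1$. It follows that the PHT fails to separate topological spheres or balls in $\R^3$, and that a dense set of continuous functions on the square share their PHT with uncountably many others (Theorem~\ref{shapes}). As a complement, we prove that two continuous functions of bounded variation on a square with the same PHT are equal (Theorem~\ref{BV}). This shows that neither the number of variables nor the range of $s$ can be improved (Corollary~\ref{sharp}).

The idea is as follows. Moving a smooth saddle up or down changes the connectivity of the part of the graph below a plane, for a small set of planes. We cancel this change by moving finitely many smaller saddles the opposite way. These affect some further planes, and their effect there is cancelled by still smaller saddles, and so on, in the spirit of an Eilenberg swindle. For the cancellation to preserve the pairing of births and deaths, each saddle must be connected with a partner that depends on the plane. The connections are controlled by \emph{valves}. A valve is a rough piece of graph whose mountain pass level is a prescribed Lipschitz function of the slope of the plane. It is built from Lebesgue's space-filling curve.

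\section{Planes, lakes and islands}

Homology is singular, with coefficients in a fixed field. Let $u$ be a continuous function on a compact triangulable space. For $t'<t$, the map
\[
H_i(\{u<t'\})\longrightarrow H_i(\{u<t\})
\]
has finite rank, denoted by $\rk_i(u;t',t)$. There is a persistence diagram $\Dgm_i(u)$, whose points may accumulate at the diagonal, and $u\mapsto\Dgm_i(u)$ is $1$-Lipschitz from the uniform distance to the bottleneck distance~\cite{CSGO}. Open and closed sublevel sets give the same diagram. Since the homology of an open sublevel set is the direct limit of the earlier ones,
\begin{equation}\label{rank}
\rk_i(u;t',t)=\#\{(b,d)\in\Dgm_i(u)\mid b<t',\ d\ge t\}.
\end{equation}
Thus the rank function and the diagram determine each other.

We call two shapes \emph{twins} if they have the same PHT, and two functions twins if their graphs are. A \emph{plane} is an affine function $L(x)=t+\xi\cdot x$, also written $L=(\xi,t)$. A height function on the graph of $f$ is either independent of $f$ or a nonzero multiple of $f-L$ for some plane~$L$. Hence $f$ and $g$ are twins if and only if $\pm(f-L)$ and $\pm(g-L)$ have the same diagrams for both signs and every~$L$.

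\begin{definition}
A point is \emph{wet} for $u$ if $u<0$ there, and \emph{dry} if $u>0$. The components of the wet set are \emph{lakes}, and those of the dry set are \emph{islands}. We denote by $\mathcal M(u)$ the multiset of the minima of $u$ over its lakes. We write $u\approx u'$ if $\mathcal M(u)=\mathcal M(u')$ and $\mathcal M(-u)=\mathcal M(-u')$.
\end{definition}

The next criterion allows us to work with one plane at a time.

\begin{prop}\label{criterion}
Let $u,u'$ be continuous functions on $S^2$. Suppose that, for all but countably many $t$, the function $u'-t$ is a uniform limit of continuous functions $v\approx u-t$, and likewise with $u,u'$ interchanged. Then $\Dgm_i(\pm u)=\Dgm_i(\pm u')$ for both signs and all~$i$.
\end{prop}

\begin{proof}
The rank $\rk_0(u;t',t)$ counts the elements of $\mathcal M(u-t)$ below $t'-t$. If $v\approx u-t$ and $\|v+t-u'\|_\infty<\varepsilon$, then
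\[
\rk_0(u';t'-\varepsilon,t+\varepsilon)\le\rk_0(v+t;t',t)=\rk_0(u;t',t).
\]
Let $\varepsilon\to0$ and use \eqref{rank} and symmetry. The two rank functions agree for all but countably many $t$, so $\Dgm_0(u)=\Dgm_0(u')$. The same argument applies to $-u$ and $-u'$.

On $S^2$, the diagram $\Dgm_1(u)$ consists of the points $(-d,-b)$, where $(b,d)$ runs over the finite points of $\Dgm_0(-u)$. This is the symmetry theorem of \cite{CEH} for Morse functions, and it extends to continuous functions by stability. Finally, $\Dgm_2(u)=\{(\max u,\infty)\}$ is also determined by $\Dgm_0(-u)$.
\end{proof}

\section{Construction of twins}

Let $D=[-15,15]\times[-5,5]$. This section is devoted to the following result and its consequences.

\begin{thm}\label{main}
For each $0<s<1$ there are distinct H\"older continuous functions $f,g\in W^{s,1}(\R^2)$, supported in the interior of $D$, with the following property. Let $L$ be any plane and regard $D$ as a disc in $S^2$. If $u,u'$ are continuous extensions to $S^2$ of $(f-L)|_D$ and $(g-L)|_D$ that agree outside $D$, then $\Dgm_i(\pm u)=\Dgm_i(\pm u')$ for both signs and all~$i$.
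\end{thm}

We write $B_R$ for the closed disc of radius $R$ about the origin, so $D\subset B_{16}$. The \emph{core} of $D$ is $D'=[-14,14]\times[-4,4]$. Fix a smooth function $0\le\psi\le1$ that equals $1$ on $D'$ and is supported in the interior of~$D$. The space $\mathcal A$ of planes carries the norm $\|L\|=\max_D|L|$, and real numbers are viewed as constant planes. A \emph{threshold} is a $1$-Lipschitz function of the slope $\xi\in\R^2$.

Let $O_1,\dots,O_4$ be the closed unit discs with centres $(8,3)$, $(11,-3)$, $(-8,-3)$ and $(-11,3)$. There is one in each quadrant, and therefore
\begin{equation}\label{anchors}
\text{for each $v\in\R^2$ there is an $l$ such that $v\cdot x\ge2|v|$ for all $x\in O_l$.}
\end{equation}
Let $O'_1,\dots,O'_4$ be the closed discs of radius $5/4$ with centres $(8,0)$, $(11,0)$, $(-8,0)$ and $(-11,0)$. They are disjoint from each other and from~$B_6$.

\subsection{Gates}

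Put $G=[-\frac18,\frac18]^2$ and $\delta=\frac1{25}$. Choose a smooth function $0\le\beta\le\delta^2/2$, supported in the interior of $B_\delta$, equal to a positive constant near $0$, and with Hessian of norm less than~$1$. The functions
\[
Q_\pm(x)=\tfrac12(x_2^2-x_1^2)\pm\beta(x)
\]
are strictly concave in $x_1$ and strictly convex in $x_2$. We call $G$ a \emph{gate}, which is \emph{open} in the state $Q_-$ and \emph{shut} in the state~$Q_+$. The midpoints of its sides are its west, east, south and north \emph{ports}. Using the minimax theorem on $G$, define thresholds $\gamma^-\le\gamma^+$ by
\[
\gamma^\pm(\xi)=\max_{x_1}\min_{x_2}\,(Q_\pm(x)-\xi\cdot x)=\min_{x_2}\max_{x_1}\,(Q_\pm(x)-\xi\cdot x),
\]
and let $E=\{(\xi,t)\mid\gamma^-(\xi)<t<\gamma^+(\xi)\}$.

Since $\gamma^\pm(0)=\pm\beta(0)$, the set $E$ is an open neighbourhood of the zero plane. When $\beta$ is omitted, the saddle point in the minimax is the point of $G$ nearest to $(-\xi_1,\xi_2)$. For $|\xi|\ge\delta$ this point is outside the support of $\beta$. It is then a saddle point in both states, so $\gamma^-(\xi)=\gamma^+(\xi)$. It follows that
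\begin{equation}\label{small}
|\xi|<\delta\quad\text{and}\quad|t|<\delta^2\qquad\text{for }(\xi,t)\in E.
\end{equation}
In particular, if $L\in E$, then outside the interior of $G$ the horizontal axis is wet for $Q_\pm-L$ and the vertical axis is dry.

\begin{prop}\label{gate}
Let $G$ be embedded in $S^2$, and let $L=(\xi,t)$ with $t\ne\gamma^\pm(\xi)$. Let $u_\pm$ be continuous functions on $S^2$ that agree outside $G$ and equal $\lambda(Q_\pm-L)$ on $G$, where $\lambda>0$.
\begin{enumerate}
\item[\rm(a)] If $L\notin E$, then $u_-\approx u_+$.
\item[\rm(b)] If $L\in E$, the west and east ports are joined by a wet path in the open gate. If they lie in the same lake of $u_+$, then $\mathcal M(u_-)=\mathcal M(u_+)$. Otherwise $\mathcal M(u_-)$ is obtained from $\mathcal M(u_+)$ by deleting the larger of the minima of their two lakes.
\item[\rm(c)] If $L\in E$, the south and north ports are joined by a dry path in the shut gate. The rest of {\rm(b)} holds for these ports, with $-u_+,-u_-$ in place of $u_-,u_+$.
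\end{enumerate}
\end{prop}

\begin{proof}
Let $W_\pm$ be the wet set of $u_\pm$ in $G$, so $W_+\subseteq W_-$. Its vertical slices are intervals. Hence its components correspond to those of its projection $\{x_1\mid\min_{x_2}u_\pm<0\}$. The function $\min_{x_2}u_\pm$ is concave, with maximum $\lambda(\gamma^\pm(\xi)-t)$. Thus $W_\pm$ is nonempty and connected if $t>\gamma^\pm(\xi)$. If $t<\gamma^\pm(\xi)$, it has exactly one component for each vertical side of $G$ containing a wet point. Since $u_+=u_-$ on these sides, the inclusion $W_+\subseteq W_-$ is bijective on components when $L\notin E$. When $L\in E$, it merges the two components containing the west and east ports.

The full wet set is covered by the interior of $W_\pm$ and the set of wet points outside the support of $\beta$. The latter set does not depend on the state. So opening the gate is bijective on lakes, except that for $L\in E$ it identifies the lakes of the two ports. By strict concavity in $x_1$, no lake attains its minimum in the support of $\beta$, and elsewhere $u_+=u_-$. This proves the claims on lakes. For islands, change signs and interchange the coordinates.
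\end{proof}

We next divide $E$ into ordered layers, each of which can be handled by a smaller gate. Put $\rho=1/4$. Given $r>0$, a point $o_j\in\R^2$ and a plane $\ell_j$, define $T_j\colon\mathcal A\to\mathcal A$ by
\[
(T_jL)(x)=\ell_j(x)+r\rho\,L\big((x-o_j)/r\big).
\]

\begin{prop}\label{cover}
There is a constant $C$ such that, for some arbitrarily small values of $r$, there are an integer $N\le C/r$, points $o_j$ and planes $\ell_j$ for $j=\pm1,\dots,\pm N$, and thresholds
\[
c^-_0\le\dots\le c^-_N,\qquad c^+_0\ge\dots\ge c^+_N
\]
with the following properties.
\begin{enumerate}
\item[\rm(a)] The discs $o_j+B_{6r}$ are pairwise disjoint and lie in $B_1\smallsetminus B_{1/2}$.
\item[\rm(b)] For each sign, $E$ lies strictly between the graphs of $c_0^\pm$ and $c_N^\pm$.
\item[\rm(c)] The part of $E$ strictly between the graphs of $c^\pm_{i-1}$ and $c^\pm_i$ lies in $T_{\pm i}E$.
\end{enumerate}
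\end{prop}

\begin{proof}
Fix $0<h\le1$ such that $E$ contains all planes with $|\xi|\le12h$ and $|t|\le240h$. Put $\kappa=1/20$, $o=(3/4,0)$ and $Z=h\mathbb Z^2\cap B_2$. For a large integer $m$, let
\[
r=\frac{\kappa h}{30m},\qquad K=\Big\lceil\frac{24m}{\kappa h^2}\Big\rceil<m^2.
\]
Choose distinct points $\nu_0,\dots,\nu_K$ in the grid $\frac h{2m}\{0,\dots,m-1\}^2$, with consecutive points at distance $h/2m$. For $0\le k\le K$ and $\zeta\in Z$, set $y=\zeta+\nu_k$ and
\[
\phi_{k,\zeta}(\xi)=-3+\frac{6k}K-\xi\cdot o+\frac\kappa2\big(|\xi|^2-|\xi-y|^2\big).
\]
This function is affine, with gradient $-(o-\kappa y)$ of norm less than~$1$. Let $c_0^-=\max_\zeta\phi_{0,\zeta}$. List the $N=K|Z|$ pairs $(k,\zeta)$ with $k\ge1$ in order of increasing~$k$. For the $i$-th pair, define
\[
c_i^-=\max(c_{i-1}^-,\phi_{k,\zeta}),\qquad o_{-i}=o-\kappa y,\qquad\ell_{-i}=(y,\phi_{k,\zeta}(y)).
\]
For the positive indices, repeat this with $o=(-3/4,0)$ and reverse the numbering. The product $Nr$ is bounded independently of~$m$. The points $o_j$ are at least $15r$ apart and within $3/20$ of $(\pm3/4,0)$, which gives~(a). For $|\xi|\le1$ we have $\phi_{0,\zeta}<-1$ and $\phi_{K,\zeta}>1$, which gives~(b).

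It suffices to prove (c) for the negative sign. If $L=(\xi,t)\in E$ lies in the $i$-th layer, then
\[
\phi_{k-1,\zeta'}(\xi)<t<\phi_{k,\zeta}(\xi)\qquad\text{for every }\zeta'\in Z.
\]
Taking $\zeta'$ within $h$ of $\xi$ gives $|\xi-y|^2\le4h^2+12/(\kappa K)\le9h^2$. Taking $\zeta'=\zeta$ then gives
\[
0<\phi_{k,\zeta}(\xi)-t\le\frac6K+\frac\kappa2\cdot\frac h{2m}\cdot7h\le\frac{2\kappa h^2}m.
\]
The plane $T_{-i}^{-1}L$ has slope $(\xi-y)/\rho$ and intercept $(t-\phi_{k,\zeta}(\xi))/(r\rho)$. These have norms at most $12h$ and $240h$, so $T_{-i}^{-1}L\in E$.
\end{proof}

\subsection{Valves}

Let $0<\eta\le1/9$ be a parameter to be chosen later. We use a variant of Lebesgue's space-filling curve \cite[Chapter~5]{Sagan}. Index the dyadic subsquares of $[-1,1]^2$ by words $v$ in four letters. If $v$ has length $m$, its square $S_v$ has side $2^{1-m}$, and we denote its centre by~$\zeta_v$. Put $J_\varnothing=[-1,1]$. Inside each $J_v$ place four closed intervals $J_{v1},\dots,J_{v4}$ of length $\eta|J_v|$, leaving five gaps of equal length, two of them at the ends.

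Define a map $q\mapsto(\xi_q,\omega_q)\in\R^2\times[0,1000]$ as follows. It equals $(\zeta_v,\,1000\cdot2^{-m})$ at both endpoints of $J_v$, is affine on each gap, and equals $(0,1000)$ for $|q|\ge1$. Its oscillation on $J_v$ is $O(2^{-m})$, so it extends continuously to~$\R$. Note that:
\begin{itemize}
\item $\xi_q\in S_v$ for $q\in J_v$, and hence $|\xi_q-\zeta_v|\le\frac32\,2^{-m}$;
\item $\omega_q\ge500\cdot2^{-m}$ on the closures of the five gaps of $J_v$;
\item each $\xi\in[-1,1]^2$ equals $\xi_q$ for some $q\in[-1,1]$ with $\omega_q=0$.
\end{itemize}
Fix a Lipschitz function $0\le e\le2000$ with $e(p)=0$ for $|p|\le12$ and $e(p)=2000$ for $|p|\ge13$.

\begin{definition}
For a threshold $c$ with $|c|\le1$, the \emph{valve} $\mathbf V_c\colon D\to\mathcal A$ is the field of planes
\[
\mathbf V_c(p,q)=\big(\xi_q,\ c(\xi_q)+\omega_q-e(p)\big).
\]
\end{definition}

A valve operates once it is stretched so as to visit the four discs~$O_l$.

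\begin{prop}\label{valve}
Let $\Theta\colon D\to D$ be continuous, with $\Theta(O_l')\subseteq O_l$ for all~$l$. Let $L=(\xi,t)$ satisfy $\|L\|<1$, and consider the function $u(y)=(\mathbf V_c(y)-L)(\Theta(y))$ on~$D$.
\begin{enumerate}
\item[\rm(a)] Points with $|p|\ge13$ are wet. Points with $|p|\le12$ and $|q|\ge1$ are dry.
\item[\rm(b)] If $t>c(\xi)$, a wet path in $D'$ joins $(-13,0)$ and $(13,0)$.
\item[\rm(c)] If $t<c(\xi)$, a dry path in $D'$ joins $(0,-1)$ and $(0,1)$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (a) is immediate from the values of $e$ and~$\omega$. For (b), note that $|\xi|<1$ and choose $q$ with $\xi_q=\xi$ and $\omega_q=0$. Then $u(p,q)\le c(\xi)-t<0$ for all $p$. Join this horizontal segment to the given points along the lines $p=\pm13$.

For (c), put $d=c(\xi)-t>0$. If $|p|\le12$ and $x=\Theta(p,q)$, then
\begin{equation}\label{lower}
u(p,q)\ge d+\omega_q+(\xi_q-\xi)\cdot x-|\xi_q-\xi|.
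\end{equation}
We claim that each rectangle $[-12,12]\times J_v$ is crossed from bottom to top by a dry path. Let $m$ be the length of~$v$.

Suppose that $|\zeta_v-\xi|>26\cdot2^{-m}$. Apply \eqref{anchors} to $\zeta_v-\xi$, and let $(p,0)$ be the centre of the corresponding disc~$O'_l$. As $|x|\le16$, on the segment $\{p\}\times J_v\subset O'_l$ we have
\[
u\ge|\zeta_v-\xi|-17\cdot\tfrac32\,2^{-m}>0.
\]
This segment is the required path.

Suppose instead that $|\zeta_v-\xi|\le26\cdot2^{-m}$. Then \eqref{lower} gives $u\ge d+\omega_q-500\cdot2^{-m}$ throughout the rectangle. If $m$ is large in terms of $d$, the whole rectangle is dry. For any $m$, the five closed strips over the gaps of $J_v$ are dry, so the claim for $v$ follows from the claims for $v1,\dots,v4$. The claim therefore holds by descending induction on~$m$. The case $v=\varnothing$, together with (a), proves~(c).
\end{proof}

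\subsection{Assembly}

Fix data as in Proposition~\ref{cover}. A \emph{node} is a word $w=j_1\cdots j_k$ in the letters $\pm1,\dots,\pm N$. Its length is $k=|w|$ and its \emph{children} are the nodes~$wj$. Put
\[
T_w=T_{j_1}\circ\dots\circ T_{j_k},\qquad\ell_w=T_w0,\qquad E_w=T_wE.
\]
The map $T_j$ preserves the order of parallel planes. It takes the graph of a threshold $c$ to the graph of a function $T_jc$ with Lipschitz constant at most $r+|o_j|\le1$. Hence $T_w$ acts on thresholds. Moreover,
\begin{equation}\label{Tw}
(T_wL)(x)=\ell_w(x)+(r\rho)^kL\big((x-o_w)/r^k\big),
\end{equation}
where $o_w=o_{j_1}+ro_{j_2}+\dots+r^{k-1}o_{j_k}\in B_1$. Thus $\|T_wL-\ell_w\|\le\rho^k(|t|+17|\xi|)$ for $L=(\xi,t)$. In particular, the planes $\rho^{-k}(\ell_{wj}-\ell_w)$ are uniformly bounded, and \eqref{small} gives
\begin{equation}\label{window}
\|L-\ell_w\|<\rho^k\qquad\text{for }L\in E_w.
\end{equation}

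\medskip
\noindent\textbf{Choice of partners.}
A \emph{band} is a set $\langle a,b\rangle=\{(\xi,t)\mid a(\xi)<t<b(\xi)\}$, where $a\le b$ are thresholds. Each $E_w$ is a band. The intersection of $\langle a_1,b_1\rangle$ and $\langle a_2,b_2\rangle$ is the band with $a=\max(a_1,a_2)$ and $b=\max(a,\min(b_1,b_2))$.

We define bands $P_w=\langle a_w,b_w\rangle$ recursively, starting from $a_\varnothing=b_\varnothing=0$. Given $a_w$ and $b_w$, set
\[
\theta^-_{w,i}=\min(a_w,T_wc_i^-),\qquad\theta^+_{w,i}=\max(b_w,T_wc^+_i)\qquad(0\le i\le N),
\]
and for $1\le i\le N$ put
\[
P_{w(-i)}=E_w\cap\langle\theta^-_{w,i-1},\theta^-_{w,i}\rangle,\qquad
P_{w(+i)}=E_w\cap\langle\theta^+_{w,i},\theta^+_{w,i-1}\rangle.
\]
Proposition~\ref{cover}(c) gives $P_{wj}\subseteq E_{wj}$. Call a plane \emph{generic} if it lies on none of the graphs of the thresholds $T_w\gamma^\pm$, $a_w$, $b_w$, $\theta^\pm_{w,i}$. For each slope, this excludes only countably many intercepts.

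\begin{prop}\label{matching}
For a generic plane $L$, the set of nodes $\{w\mid L\in E_w\}$ is partitioned by the pairs $\{w,wj\}$ such that $L\in P_{wj}$.
\end{prop}

\begin{proof}
By Proposition~\ref{cover}(b), a generic $L\in E_w$ lies in exactly one of the bands $P_w$ and $P_{wj}$, $j=\pm1,\dots,\pm N$. In the first case $w$ has a parent, since $P_\varnothing$ is empty, and is paired with it. Otherwise $w$ is paired with exactly one child. Both members of each pair belong to the set, because $P_{wj}\subseteq E_w\cap E_{wj}$.
\end{proof}

\noindent\textbf{The layout.}
We draw two systems of curves, called \emph{canals} and \emph{dikes}; see Fig.~\ref{layout}. The horizontal axis is a canal. For $1\le i\le N$, the broken line
\[
(3i-1,0),\quad(3i-1,-1),\quad(3i+1,-1)
\]
is a canal ending at the \emph{well} $p_i=(3i+1,-1)$, and the boundary of $R_i=[0,3i]\times[-2,1]$ is a dike. There is one more well, $p_{N+1}=(-1,0)$. Now add the mirror image of all this in the diagonal $x_1=x_2$, interchanging canals and dikes. The images of the wells are called \emph{peaks}.

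Canals and dikes meet only at the following transverse crossings, to which we assign roles for each node~$w$.
\begin{center}
\begin{tabular}{ll}
\textbf{Crossing}&\textbf{Role}\\ \hline
$(0,0)$&the gate of $w$\\
$(3i,-1)$ and $(-1,3i)$&the children $w(-i)$ and $w(+i)$\\
$(3i,0)$ and $(0,3i)$&valves with thresholds $\theta^-_{w,i}$ and $\theta^+_{w,i}$\\
$(1,1)$&a valve with threshold $a_w$\\ \hline
\end{tabular}
\end{center}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=0.62]
\draw[blue,thick] (-3.5,0)--(8.5,0);
\draw[blue,thick] (-2,0)--(-2,6)--(1,6)--(1,0) (-2,3)--(1,3);
\draw[blue,thick] (2,0)--(2,-1)--(4,-1) (5,0)--(5,-1)--(7,-1);
\draw[red,thick,dashed] (0,-3.5)--(0,8.5);
\draw[red,thick,dashed] (0,-2)--(6,-2)--(6,1)--(0,1) (3,-2)--(3,1);
\draw[red,thick,dashed] (0,2)--(-1,2)--(-1,4) (0,5)--(-1,5)--(-1,7);
\foreach \x/\y in {3/0,6/0,0/3,0/6,1/1} \draw[fill=white] (\x,\y) circle (0.22);
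\foreach \x/\y in {3/-1,6/-1,-1/3,-1/6}
  \draw[fill=white] (\x-0.22,\y-0.22) rectangle (\x+0.22,\y+0.22);
\fill (-0.22,-0.22) rectangle (0.22,0.22);
\foreach \x/\y in {4/-1,7/-1,-1/0}
  {\fill[blue] (\x,\y) circle (0.12); \fill[red] (\y,\x) circle (0.12);}
\node[below] at (4,-1) {$p_1$};
\node[below] at (7,-1) {$p_2$};
\node[below] at (-1,0) {$p_3$};
\end{tikzpicture}
\caption{The layout for $N=2$. Canals are solid and dikes are dashed. The black square is the gate, white squares are children, white circles are valves, and dots are wells and peaks.}
\label{layout}
\end{figure}

Shrink the layout so that everything except the axes lies in the interior of $D'$, and cut the axes at $\partial D$. We keep the original names for its points. For each crossing $z$, let $\iota_z$ be a homothety of small positive ratio taking $0$ to~$z$. At $(1,1)$ precede it by a quarter turn. We take the ratio so small that the discs $\iota_z(B_{16})$ are disjoint, lie in the interior of $D'$, contain no well or peak, and meet the layout only in the images of the axes. The horizontal axis always goes to a canal and the vertical axis to a dike.

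Choose a diffeomorphism $\Psi$ of $D$, supported in the interior of $D'$, such that:
\begin{itemize}
\item at the gate, $\Psi\iota_z(x)=x/32$ on $B_{16}$;
\item at the child $j$, $\Psi\iota_z(x)=o_j+rx$ on $B_6$;
\item at every child and valve, $\Psi\iota_z(O'_l)\subset O_l$ for all $l$.
\end{itemize}
By Proposition~\ref{cover}(a), this only requires sending finitely many disjoint round discs to disjoint round discs by translations and positive homotheties. To do so, shrink the discs radially, move them one at a time along paths avoiding the others, and expand them again. Note that $\Psi$ does not depend on~$\eta$.

To make the children thin, fix a smooth function $0\le\varphi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and put
\[
\Pi(x_1,x_2)=\big(x_1,\ (\eta+(1-\eta)\varphi(x_1))\,x_2\big).
\]
This smooth embedding of $D$ into itself fixes $B_1$ and both axes pointwise, and maps $O_l$ into~$O_l'$. Set $\Theta_z=\Psi\iota_z$ at the gate and at the valves, and $\Theta_z=\Phi_j=\Psi\iota_z\Pi$ at the child~$j$. The disjoint topological discs $\Theta_z(D)\subset D'$ are called \emph{boxes}, with cores $\Theta_z(D')$. From now on the layout is replaced by its image under~$\Psi$. The composite $\Phi_w=\Phi_{j_1}\circ\dots\circ\Phi_{j_k}$ satisfies
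\begin{equation}\label{Phi}
\Phi_w(O_l)\subseteq O_l,\qquad\Phi_w(y)=o_w+r^ky\quad\text{for }y\in B_1.
\end{equation}

\medskip
\noindent\textbf{The functions.}
Let $C_0\ge1$ bound the norms of all the valves and of all the planes $\rho^{-|w|}(\ell_{wj}-\ell_w)$. Put $\Lambda=2C_0+2N+2$. Choose a Lipschitz function $H\colon D\to\R$ with the following properties.
\begin{itemize}
\item Outside the interiors of the cores of the boxes, $H\le-1$ on canals and $H\ge1$ on dikes.
\item We have $|H|\le1$ outside small disjoint neighbourhoods of the wells and peaks. These miss the boxes. Those of wells miss the dikes, and those of peaks miss the canals.
\item In the neighbourhood of $p_i$ we have $1\ge H\ge H(p_i)=-(\Lambda+2i)$. The same holds for $-H$ at the corresponding peak.
\end{itemize}

A \emph{state} $\sigma$ assigns a sign to every node. Let $\psi_z=\psi\circ\Theta_z^{-1}$, extended by zero. Given $\sigma$, we define fields of planes $\mathbf F_w\colon D\to\mathcal A$ by
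\begin{equation}\label{recursion}
\mathbf F_w=\Big(1-\sum_z\psi_z\Big)H+\sum_z\psi_z\,\mathbf B_{w,z},
\end{equation}
where, with $k=|w|$,
\[
\mathbf B_{w,z}=
\begin{cases}
r^kQ_{\sigma(w)}&\text{at the gate,}\\
\mathbf V_{\tilde\theta}\circ\Theta_z^{-1}&\text{at a valve with threshold }\theta,\\
\rho^{-k}(\ell_{wj}-\ell_w)+\rho\,\mathbf F_{wj}\circ\Phi_j^{-1}&\text{at the child }j.
\end{cases}
\]
Here $\ell_w=(\xi_w,t_w)$, and $\tilde\theta$ is the threshold $\xi\mapsto\rho^{-k}(\theta(\xi_w+\rho^k\xi)-t_w)$ truncated to $[-1,1]$.

The right side of \eqref{recursion} is a contraction of ratio $\rho$ on uniformly bounded families of continuous fields. So there is a unique such solution, obtained by iteration from zero. Since $C_0+2\rho\Lambda\le\Lambda$, the iteration gives
\begin{equation}\label{bound}
\|\mathbf F_w\|\le2\Lambda\ \text{ on }D,\qquad\|\mathbf F_w\|\le\Lambda\ \text{ on the boxes.}
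\end{equation}
Finally, we evaluate the plane at its own base point:
\[
f_\sigma(x)=\psi(x)\,\mathbf F_\varnothing(x)(x),
\]
and extend by zero. Induction on $k$ shows that
\begin{equation}\label{local}
f_\sigma(x)=\ell_w(x)+\rho^k\,\mathbf F_w(y)(x)\qquad\text{for }x=\Phi_w(y),\ y\in D'.
\end{equation}
The square $G$ lies in the core of the gate box. The squares $G_w=\Phi_w(G)$ are pairwise disjoint, and \eqref{Tw} and \eqref{Phi} give
\begin{equation}\label{ongate}
(f_\sigma-L)\circ\Phi_w=(r\rho)^k\big(Q_{\sigma(w)}-T_w^{-1}L\big)\qquad\text{on }G.
\end{equation}
Changing $\sigma(w)$ changes $f_\sigma$ only on $G_w$, and by less than $(r\rho)^k$.

\subsection{Cancellation}

Fix a generic plane $L=(\xi,t)$. Extend all the functions $(f_\sigma-L)|_D$ continuously to $S^2$ in the same way, and call the extensions~$u_\sigma$. By \eqref{ongate}, Proposition~\ref{gate} applies to each gate $G_w$, with $E_w$ in place of~$E$. A valve with threshold $\theta$ is \emph{open} if $t>\theta(\xi)$ and \emph{shut} if $t<\theta(\xi)$. We study the node $w$ through the function
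\[
v_w(y)=\big(\ell_w-L+\rho^k\mathbf F_w(y)\big)(\Phi_w(y)),\qquad y\in D,
\]
which equals $u_\sigma\circ\Phi_w$ on $D'$ by~\eqref{local}. Each box has four \emph{ends}, where its canal and its dike meet its boundary.

\begin{prop}\label{paths}
If $L\in E_w$, the following hold for $v_w$ in every state.
\begin{enumerate}
\item[\rm(a)] Outside the boxes, canals are wet and dikes are dry.
\item[\rm(b)] In the box of an open valve, a wet path joins the ends of the canal. In the box of a shut valve, a dry path joins the ends of the dike.
\item[\rm(c)] In the gate box, the ends are joined to the respective ports of the gate by paths, wet for the canal and dry for the dike, that miss the interiors of all gates.
\item[\rm(d)] If $L\in P_{wj}$, then {\rm(c)} also holds for the box of the child $j$ and the gate $\Phi_j(G)$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $v^0=\rho^kH+(\ell_w-L)\circ\Phi_w$. By \eqref{window}, outside the cores of the boxes this function is negative on canals and positive on dikes. This gives~(a). On a box we have $v_w=(1-\psi_z)v^0+\psi_zv^z$, where $v^z$ is defined like $v_w$ with $\mathbf B_{w,z}$ in place of~$\mathbf F_w$. It therefore suffices to find paths for $v^z$ that follow the canal or the dike outside the core.

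For a valve, apply Proposition~\ref{valve} to the plane $\rho^{-k}(L-\ell_w)$ and the map $\Phi_w\Theta_z$. Its hypotheses hold by \eqref{window} and~\eqref{Phi}. The truncation in $\tilde\theta$ has no effect on the comparison with the intercept of this plane, which lies in $(-1,1)$. For the gate, use the axes and the observation after~\eqref{small}.

For a child, $v^z=v_{wj}\circ\Phi_j^{-1}$. Since $L\in P_{wj}\subseteq E_{wj}$, parts (a)--(c) apply to the node~$wj$. We have $a_{wj}(\xi)<t<b_{wj}(\xi)$, so all its valves at $(3i,0)$ are open and all its valves at $(0,3i)$ are shut. Following the two axes of its layout gives the four paths.
\end{proof}

\begin{prop}\label{swap}
Let $L\in P_{wj}$, and let $\sigma'$ be obtained from any state $\sigma$ by interchanging the signs at $w$ and~$wj$. Then $u_{\sigma'}\approx u_\sigma$.
\end{prop}

\begin{proof}
We may assume that the two signs differ. Suppose first that $j=-i$ is negative. Let $u$ be the function obtained by shutting both $G_w$ and $G_{wj}$, with the other signs as in~$\sigma$. Each of $u_\sigma$ and $u_{\sigma'}$ arises from $u$ by opening one of the two gates. We identify $D'$ with its image under~$\Phi_w$.

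Since $\theta^-_{w,i-1}(\xi)<t<\theta^-_{w,i}(\xi)\le a_w(\xi)$, the valves at $(3i',0)$ with $i'<i$ are open, and those at $(3i,0)$ and $(1,1)$ are shut. The dike $\partial R_i$ passes through exactly four boxes: these two shut valves, the gate, and the child~$j$. By Propositions \ref{paths} and~\ref{gate}(c), it can be modified inside these boxes to a dry loop. This loop passes once through each of the two gates, between its south and north ports. If one gate is opened, these ports are still joined by the rest of the loop. Proposition~\ref{gate}(c) gives
\[
\mathcal M(-u_\sigma)=\mathcal M(-u)=\mathcal M(-u_{\sigma'}).
\]

Now follow the canal from $p_{N+1}$ through $(3i-1,0)$ to~$p_i$, and let $Y$ be the lake of $u$ containing $(3i-1,0)$. By Proposition~\ref{paths}, the east port of $G_w$ and the west port of $G_{wj}$ lie in~$Y$. The west port of $G_w$ lies in the lake of $p_{N+1}$, and the east port of $G_{wj}$ lies in the lake of~$p_i$.

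The boxes are simply connected. Hence the dry loop has winding number $\pm1$ about $(3i-1,0)$, and $0$ about every point outside the union of $R_i$ with the four boxes. So $Y$ is contained in this union, whose only wells are $p_1,\dots,p_{i-1}$. From \eqref{window}, \eqref{bound} and the choice of $H$ we obtain
\[
\min_Yu>-\rho^k(\Lambda+2i-1)>\max\big(u(p_i),u(p_{N+1})\big).
\]
Thus opening either gate merges $Y$ with a different lake having a lower minimum. By Proposition~\ref{gate}(b), both $\mathcal M(u_\sigma)$ and $\mathcal M(u_{\sigma'})$ are obtained from $\mathcal M(u)$ by deleting one copy of $\min_Yu$. Hence they are equal.

If $j=+i$ is positive, then $\theta^+_{w,i-1}(\xi)>t>\theta^+_{w,i}(\xi)\ge a_w(\xi)$. The valves at $(0,3i')$ with $i'<i$ are shut, and those at $(0,3i)$ and $(1,1)$ are open. Start with both gates open and apply the same argument to the mirror half of the layout, interchanging wet and dry, lakes and islands, and wells and peaks.
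\end{proof}

\subsection{Regularity}

\begin{prop}\label{regularity}
Let $0<s<1$. If first $r$ and then $\eta$ are chosen small enough, every $f_\sigma$ is H\"older continuous and belongs to $W^{s,1}(\R^2)$.
\end{prop}

\begin{proof}
Put $\mathbf U_w=\psi\mathbf F_w$. Since the boxes lie in $D'$, equation \eqref{recursion} becomes
\begin{equation}\label{linear}
\mathbf U_w=\mathbf A_w+\rho\sum_j\mathbf U_{wj}\circ\Phi_j^{-1},
\end{equation}
with all terms extended by zero. Here $\mathbf A_w$ is the sum of the valve terms and a field with Lipschitz norm bounded independently of~$w$.

Up to a constant, the map $q\mapsto(\xi_q,\omega_q)$ is a series whose $m$-th term is supported on $4^m$ intervals of length $2\eta^m$, has size $O(2^{-m})$, and has slope $O(2^{-m}\eta^{-m})$. Hence this map is H\"older continuous. The $m$-th term has $W^{s,1}$ norm $O(2^m\eta^{m(1-s)})$, which is summable if $2\eta^{1-s}<1$. Since thresholds are $1$-Lipschitz, the fields $\mathbf A_w$ are then uniformly bounded in $W^{s,1}$, and in $C^\alpha$ for all small $\alpha>0$.

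Let $M$ bound the Lipschitz constants of the maps $\Phi_j^{-1}$. The terms of the sum in \eqref{linear} have disjoint supports. So the $C^\alpha$ seminorm of the right side is at most
\[
[\mathbf A_w]_\alpha+2\rho M^\alpha\max_j\,[\mathbf U_{wj}]_\alpha.
\]
For small $\alpha$ we have $2\rho M^\alpha<1$. The iterates from zero are then uniformly bounded in $C^\alpha$, and so is their limit.

For the Sobolev estimate we use that $W^{s,1}$ is the real interpolation space $(L^1,W^{1,1})_{s,1}$ \cite[Chapter~1]{Lunardi}. Thus a linear operator of norm $M_0$ on $L^1$ and $M_1$ on $W^{1,1}$ has norm at most $C_sM_0^{1-s}M_1^s$ on $W^{s,1}$. For a smooth embedding $\Phi$ of a planar domain, a change of variables gives
\[
\|v\circ\Phi^{-1}\|_1\le\sup|\det d\Phi|\;\|v\|_1,\qquad
\|\nabla(v\circ\Phi^{-1})\|_1\le\sup\|d\Phi\|\;\|\nabla v\|_1,
\]
with suprema over the support of~$v$. Fix smooth functions $\chi_0,\chi_1$ supported in the interior of $D$, with sum $1$ on the support of $\psi$, such that $|x_1|\le3$ on the support of $\chi_0$ and $|x_1|\ge2$ on that of~$\chi_1$.

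On the support of $\chi_0$ we have $\Phi_j=o_j+r\Pi$. There $|\det d\Phi_j|\le r^2$ and $\|d\Phi_j\|\le Cr$, with $C$ absolute. On the support of $\chi_1$ we have $|\det d\Phi_j|\le C'\eta$ and $\|d\Phi_j\|\le C'$, with $C'$ independent of~$\eta$. Interpolating the operators $v\mapsto(\chi_iv)\circ\Phi_j^{-1}$, we find for $v$ vanishing outside the support of $\psi$ that
\[
\|v\circ\Phi_j^{-1}\|_{W^{s,1}}\le\big(C_1r^{2-s}+C_2\eta^{1-s}\big)\|v\|_{W^{s,1}}.
\]
Here $C_1$ depends only on $s$, and $C_2$ is independent of~$\eta$. Since $Nr$ is bounded, we can choose $r$ with $2NC_1r^{2-s}\le1$, and then $\eta$ with $2NC_2\eta^{1-s}\le1$. Now \eqref{linear} is a contraction of ratio $2\rho=1/2$ in the norm $\sup_w\|\mathbf U_w\|_{W^{s,1}}$.

Thus $\mathbf U_\varnothing$ lies in $C^\alpha\cap W^{s,1}$ and has compact support. The same follows for $f_\sigma(x)=\mathbf U_\varnothing(x)(x)$.
\end{proof}

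\begin{proof}[Proof of Theorem~\ref{main}]
Choose $r$ and $\eta$ as in Proposition~\ref{regularity}. Let $\sigma(w)=(-1)^{|w|}$, and put $f=f_\sigma$ and $g=f_{-\sigma}$. Then $f(0)-g(0)=2\beta(0)>0$.

Fix a generic plane $L$, and pair the nodes with $L\in E_w$ as in Proposition~\ref{matching}. Let $\sigma_n$ be obtained from $\sigma$ by reversing the signs at all nodes of length at most $n$ and at their partners. This takes finitely many steps of two kinds. One kind reverses the sign at a node with $L\notin E_w$. The other reverses the signs at two partners, and so interchanges them, because their lengths differ by one. Propositions \ref{gate}(a) and~\ref{swap} give $u_{\sigma_n}\approx u_\sigma$. On the other hand,
\[
\|u_{\sigma_n}-u_{-\sigma}\|_\infty\le(r\rho)^n.
\]
The same argument applies with $-\sigma$ in place of~$\sigma$. For an arbitrary plane $L$, the plane $L+t$ is generic for all but countably many~$t$. Proposition~\ref{criterion} completes the proof.
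\end{proof}

\subsection{An application to functions and shapes}

\begin{thm}\label{shapes}
\leavevmode
\begin{enumerate}
\item[\rm(a)] For each $n\ge2$ and $0<s<1$ there are distinct H\"older continuous twins of class $W^{s,1}$ on $[0,1]^n$.
\item[\rm(b)] The functions having a continuum of continuous twins are dense in $C([0,1]^2)$.
\item[\rm(c)] There are two distinct topological closed balls in $\R^3$ that are twins and whose boundary spheres are also twins.
\end{enumerate}
\end{thm}

\begin{proof}
The property in Theorem~\ref{main} is preserved by affine changes of the variables and by multiplying $f$ and $g$ by a positive constant. So we may replace $D$ by any square. Take first $D=[0,1]^2$.

(a) Attach a cone to $\partial D$, obtaining a sphere. Extend $f-L$ and $g-L$ linearly along the cone to a common value $M$ at its vertex, larger than both maxima. Below the level $M$, the sublevel sets deformation retract onto those in~$D$. Hence $f-L$ and $g-L$ have the same diagrams on~$D$. The same argument applies to $L-f$ and $L-g$. For $n>2$, let the functions be independent of the remaining variables. Each sublevel set then deformation retracts onto its part in a fixed square face, on which the linear term in those variables is minimal.

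(b) Approximate a given function by one that is constant on a small square. Inside it choose infinitely many disjoint squares. On each of them add a rescaled copy of either $f$ or $g$, with small amplitudes tending to zero. Changing one choice preserves the PHT, by Theorem~\ref{main} and the cone argument. By stability, so does changing any set of choices.

(c) Choose $M>\max(\|f\|_\infty,\|g\|_\infty)$. Let $K_f=\{(x,z)\mid x\in D,\ -M\le z\le f(x)\}$, and define $K_g$ likewise. These are topological balls. Their boundaries differ only on the top face, so Theorem~\ref{main} shows that the boundaries are twins. The sublevel sets of a height function on either ball deformation retract vertically onto those of the graph or those of the base, according to the direction. Hence the balls are twins by~(a).
\end{proof}

\section{Reconstruction of functions of bounded variation}

We now show that the roughness in the construction is necessary. For a continuous function $\varphi$ on $[0,1]$, let $k_\varphi(\mu,t)$ be the number of components of $\{y\mid\varphi(y)<t+\mu y\}$. We first recover this number for slices of a function on the square, by rotating a plane about a line.

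\begin{prop}\label{pencil}
Let $f,g$ be continuous on $[0,1]^2$, and suppose that $f-L$ and $g-L$ have the same diagrams in degrees $0$ and $1$ for every plane~$L$. Fix $0<a<1$ and $\mu\in\R$. For all but countably many $t$, if $k_{f(a,\cdot)}(\mu,t)$ and $k_{g(a,\cdot)}(\mu,t)$ are both finite, then they are equal.
\end{prop}

\begin{proof}
Put $u_\lambda=f-\mu x_2-\lambda(x_1-a)$. For rational $\varepsilon>0$, let
\[
\chi_f(\lambda,t)=\rk_0(u_\lambda;t-\varepsilon,t)-\rk_1(u_\lambda;t,t+\varepsilon).
\]
Define $\chi^+_f$ and $\chi^-_f$ in the same way on the halves $x_1\ge a$ and $x_1\le a$, and use the same notation for~$g$. By \eqref{rank}, $\chi_f=\chi_g$.

\smallskip\noindent\emph{Additivity.}
Let $U_t=\{u_\lambda<t\}$, with halves $U_t^\pm$. The set $A_t=U_t^+\cap U_t^-$ is independent of $\lambda$ and has $k=k_{f(a,\cdot)}(\mu,t)$ components. Suppose that $k$ is finite and that $t$ is not one of the countably many local maximum values of $f(a,y)-\mu y$. For small $\varepsilon$, the map $H_0(A_{t-\varepsilon})\to H_0(A_t)$ is onto and $H_0(A_t)\to H_0(A_{t+\varepsilon})$ is injective.

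A neighbourhood of $A_t$ in $U_t$ retracts horizontally onto $A_t$, so there is a Mayer--Vietoris sequence
\begin{align*}
0\to H_1(U_t^+)\oplus H_1(U_t^-)&\to H_1(U_t)\to H_0(A_t)\\
&\to H_0(U_t^+)\oplus H_0(U_t^-)\to H_0(U_t)\to0.
\end{align*}
Let $K$ be the kernel of the map out of $H_0(A_t)$. By the surjectivity above, the image of $H_0(A_t)$ comes from level $t-\varepsilon$. Hence the degree $0$ rank in $\chi_f$ is the sum of those of the halves, minus $k-\dim K$. By the injectivity, every class in $H_1(U_t)$ that vanishes at level $t+\varepsilon$ comes from the halves and vanishes in them. Hence the degree $1$ rank is the sum of those of the halves, plus $\dim K$. Therefore
\begin{equation}\label{additive}
\chi_f=\chi_f^++\chi_f^--k\qquad\text{for all }\lambda.
\end{equation}

\smallskip\noindent\emph{Discontinuities.}
Parametrize the sets $U_t^+$ by $z=(t,\,t+\lambda(1-a))$, and let $M_z$ be their homology in a fixed degree. These sets increase with both coordinates. Write $z\ll z'$ if both coordinates increase strictly; then $M_z\to M_{z'}$ has finite rank. Put $\mathbf e=(\varepsilon,\varepsilon)$. The parameter plane is covered by countably many open rectangles $\{z_2-\mathbf e\ll z\ll z_1\}$ with $z_1\ll z_2$. On each of them, consider the subspaces
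\[
I(z)=\operatorname{im}(M_z\to M_{z_2}),\qquad J(z)=V\cap\ker(M_{z_2}\to M_{z+\mathbf e})
\]
of the finite-dimensional space $V=\operatorname{im}(M_{z_1}\to M_{z_2})$. Both increase with $z$, and $M_z\to M_{z+\mathbf e}$ has rank $\dim I-\dim(I\cap J)$. This rank is locally constant off the relative boundaries of the sets $\{\dim I\ge n\}$ and $\{\dim J\ge n\}$. These sets are closed upwards, so none of their boundaries contains two points $z\ll z'$.

Thus the discontinuities of $\chi_f^+$ and $\chi_g^+$, for all rational $\varepsilon$, lie in countably many sets containing no two points with $t<t'$ and $\lambda\le\lambda'$. For the left half, the same holds with $\lambda\ge\lambda'$. A set of the first kind meets one of the second kind at no more than one value of~$t$. So, outside a countable set of values of $t$, the functions $\Delta^\pm=\chi_f^\pm-\chi_g^\pm$ of $\lambda$ have no common discontinuity.

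\smallskip\noindent\emph{Conclusion.}
Fix such a $t$ and an $\varepsilon$ for which \eqref{additive} holds for both $f$ and~$g$. Then
\[
\Delta^++\Delta^-=k_{f(a,\cdot)}(\mu,t)-k_{g(a,\cdot)}(\mu,t)
\]
is independent of~$\lambda$. Hence both $\Delta^\pm$ are continuous, and being integer-valued they are constant. For large $\lambda$, uniform continuity shows that moving a point to the right raises $u_\lambda$ by less than $\varepsilon$, and the right edge lies in $U^+_{t-\varepsilon}$. The inclusions $U^+_{t-\varepsilon}\subseteq U_t^+\subseteq U^+_{t+\varepsilon}$ are then null-homotopic, so $\chi_f^+=1$. The same holds for $g$, whence $\Delta^+=0$. Letting $\lambda\to-\infty$ gives $\Delta^-=0$.
\end{proof}

The second step is a form of Steinhaus's question of whether a curve of finite length is determined by the number of its intersections with lines. That question was answered by Fast \cite{Fast} and Richardson~\cite{Richardson}. We include a proof of the version needed here.

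\begin{prop}\label{crofton}
Let $\varphi,\vartheta$ be continuous functions of bounded variation on $[0,1]$. If for each $\mu$ we have $k_\varphi(\mu,t)=k_\vartheta(\mu,t)$ for almost every $t$, then $\varphi=\vartheta$.
\end{prop}

\begin{proof}
The hypothesis gives $\min_y(\varphi(y)-\mu y)=\min_y(\vartheta(y)-\mu y)$. Letting $\mu\to\pm\infty$, we see that $\varphi$ and $\vartheta$ agree at $0$ and~$1$. By Banach's indicatrix theorem, almost every line meets each graph in finitely many points. After excluding countably many intercepts for each slope, all these points are interior crossings. Their number is $2k$ minus the number of endpoints of the graph below the line. So the two graphs have the same number of intersections with almost every line.

Suppose that $\varphi\ne\vartheta$. On a component of $\{\varphi\ne\vartheta\}$ the functions cannot both be affine. Interchanging them if necessary, we find a closed interval $I\subset(0,1)$ on which $\varphi$ is not affine, so short that the distance between $\varphi(I)$ and $\vartheta(I)$ exceeds the length of $\varphi(I)$. Reflecting both graphs if necessary, we may assume that $\varphi$ dips below its chord over~$I$. Let $\mu_0$ be the slope of this chord.

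For $\mu$ in a short interval $J$ about $\mu_0$, the minimizers of $\varphi(y)-\mu y$ on $I$ lie in a fixed compact interval $I'$ interior to~$I$. Put $c(\mu)=\min_{I'}(\varphi(y)-\mu y)$, and consider the lines
\begin{equation}\label{lines}
z=c(\mu)+\tau+\mu y,\qquad\mu\in J.
\end{equation}
If $J$ and $|\tau|$ are small, they miss the graph of $\vartheta$ over~$I$. They meet the graph of $\varphi$ over $I$ at least twice if $\tau>0$, and not at all if $\tau<0$.

Let $\Gamma$ be the part of either graph to the left or to the right of~$I$. Let $n(\tau)$ be the integral over $\mu\in J$ of the number of intersections of \eqref{lines} with~$\Gamma$. We claim that $n$ is finite and continuous at~$0$. Parametrize $\Gamma$ by arc length as $(y(l),z(l))$. The function $c$ is concave with slopes in $-I'$, so $y+c'$ has constant sign and is bounded away from zero on~$\Gamma$. Hence the equation in \eqref{lines} has a unique real solution $\mu=\mu_\tau(l)$, which is Lipschitz in $(l,\tau)$ for bounded~$\tau$. The area formula gives
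\[
n(\tau)=\int\mathbf 1_J(\mu_\tau)\,|\mu_\tau'|\,dl=\int\mathbf 1_J(\mu_\tau)\,\frac{|z'-\mu_\tau y'|}{|y+c'(\mu_\tau)|}\,dl,
\]
where $c'$ is the right derivative. Indeed, on the set where $\mu_\tau$ is one of the countably many corners of $c$ or endpoints of $J$, both $\mu_\tau'$ and $z'-\mu_\tau y'$ vanish almost everywhere. The same remark for $\tau=0$ shows that the last integrand converges almost everywhere as $\tau\to0$. It is bounded, so the claim follows.

Now integrate over $J$ the difference between the numbers of intersections of \eqref{lines} with the two full graphs. By Fubini's theorem the result vanishes for almost every~$\tau$. But it is the sum of a function continuous at $0$ and a function that is zero for small $\tau<0$ and at least $2|J|$ for small $\tau>0$. This is a contradiction.
\end{proof}

\begin{thm}\label{BV}
Let $f,g$ be continuous on $[0,1]^2$, and suppose that both $f(a,\cdot)$ and $g(a,\cdot)$ have bounded variation for a dense set of values of~$a$. If $f-L$ and $g-L$ have the same diagrams in degrees $0$ and $1$ for every plane $L$, then $f=g$.
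\end{thm}

\begin{proof}
For such an $a\in(0,1)$ and any $\mu$, the two counts in Proposition~\ref{pencil} are finite for almost every $t$, and hence equal for almost every~$t$. Proposition~\ref{crofton} gives $f(a,\cdot)=g(a,\cdot)$. By continuity, $f=g$.
\end{proof}

\begin{cor}\label{sharp}
The PHT is injective on graphs of continuous functions on $[0,1]^n$ if and only if $n=1$. For $0<s\le1$, it is injective on graphs of continuous functions of class $W^{s,1}$ on $[0,1]^2$ if and only if $s=1$.
\end{cor}

\begin{proof}
The negative statements are Theorem~\ref{shapes}(a). A continuous function of class $W^{1,1}$, or more generally of bounded variation, has bounded variation on almost every vertical segment. So Theorem~\ref{BV} applies to any two such functions. For $n=1$, view $f$ as a function on the square independent of~$x_2$. Its vertical slices are constant, and the diagrams of $f-\xi\cdot x$ are those of $f(x_1)-\xi_1x_1$ shifted by $\min(0,-\xi_2)$. Theorem~\ref{BV} applies again.
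\end{proof}

\section{Discussion}

The algorithms in \cite{FCP} locate a critical point by intersecting critical lines from nearby directions. They rely on the fact that the variation of a critical height with the direction reveals where it is attained. Valves show how this can fail for a rough surface. The level at which a valve opens is created by infinitely many long channels, and its variation with the direction is prescribed independently of where the valve lies.

Our functions have infinitely many points in some of their diagrams, and there is no conflict with the injectivity theorems for definable sets. They do have a consequence for smooth data. Mollifying $f$ and $g$ gives pairs of smooth functions that stay a fixed uniform distance apart, while the bottleneck distance between their directional diagrams tends to zero uniformly in the direction. These functions are bounded in $C^\alpha\cap W^{s,1}$, where $\alpha$ is the exponent obtained in Proposition~\ref{regularity}. So such a bound gives no uniform modulus of continuity for reconstruction.

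We have not determined the threshold in the H\"older scale. On the square, Theorem~\ref{BV} gives injectivity on Lipschitz functions, while our examples have a small exponent, which depends on $s$ and which we did not optimize. In three or more variables, our results do not decide the Lipschitz case. Finally, Theorem~\ref{BV} imposes its hypothesis on both functions, and it does not say whether a function of bounded variation can have a twin that is merely continuous.

\end{document}
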